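\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{babel}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ib}{\overline{\mathcal{I}}}
\newcommand{\Ih}{\widehat{\mathcal{I}}_n}
\newcommand{\It}{\widetilde{\mathcal{I}}_n}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\Cr}{\mathcal{C}^r([0,1]^s)}

\title{Higher-order Monte Carlo with optimal confidence in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

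\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of $\int_{[0,1]^s}f(x)\dd x$ from $n$ evaluations of
a function whose partial derivatives of order $r$ are bounded by one. We ask how
the error that can be guaranteed with probability $1-\delta$ depends jointly on
$n$, $\delta$ and $s$. Let $t=\log(2/\delta)/n$. For $n$ above a threshold that
does not involve $\delta$, we construct unbiased stratified estimators whose
error is at most
\[
C_r\,n^{-r/s}\min\big\{s,\ \sqrt t+s^{(1-2/r)_+}\,t\big\}
\]
at every level $\delta$. We then show that no algorithm does better, up to a
constant depending only on $r$ when $r\le2$, and up to a further factor
$\log^2(es)$ on the last term when $r\ge3$. In particular, the constant in the
sub-Gaussian bound of Chopin and Gerber, which is at least of order $s^r$, may
be replaced by $s^{\max\{1/2,\,1-1/r\}}$, and this exponent is optimal.
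\end{abstract}

\section{Introduction}

\subsection{Background}

Let $\I(f):=\int_{[0,1]^s}f(x)\dd x$ and
$\|f\|_r:=\max_{|\alpha|=r}\|D^\alpha f\|_\infty$. Bakhvalov \cite{Bak} showed
that, for fixed $s$, the best error attainable from $n$ evaluations of
$f\in\Cr$ is of order $n^{-r/s}$ for deterministic rules, and of order
$n^{-1/2-r/s}$ for random ones. Building on the stratified estimators of Haber
\cite{Haber}, Chopin and Gerber \cite[Theorem 1]{CG} obtained, for $n=3k^s$ and
$k\ge r$, an unbiased estimator with three guarantees. Its root mean square
error (RMSE) is at most $\widehat C_{s,r}\|f\|_rn^{-1/2-r/s}$, its error never
exceeds $\widehat C_{s,r}\|f\|_rn^{-r/s}$, and with probability at least
$1-\delta$ its error is at most
\begin{equation}\label{eq:CG}
\widehat C_{s,r}\,\|f\|_r\,n^{-r/s}\sqrt{2t},\qquad t:=\frac{\log(2/\delta)}{n}.
\end{equation}
The constant produced by their proof is at least $2^{1-r}s^r/r!$.

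For fixed $s$ these bounds cannot be improved. Kunsch and Rudolf \cite{KR}
proved that the optimal error at level $\delta$ is of order
$n^{-r/s}\min\{1,\sqrt t\}$, and Kunsch \cite{Kunsch} attained this order with a
linear unbiased method. Both papers cover Sobolev spaces, and neither tracks the
dependence of the constants on $s$.

More is known about the role of $s$ for deterministic methods. When all the
derivatives of order at most $r$ are bounded by one, Hinrichs, Novak, Ullrich
and Wo\'zniakowski \cite{HNUW} showed that the optimal integration error is of
order $\min\{1,sn^{-r/s}\}$. Krieg \cite{Krieg} showed that $f$ can be recovered
uniformly with an error of order $s^{\lceil r/2\rceil}n^{-r/s}$, which is
optimal for even $r$. Using this approximation as a control variate gives the
three guarantees above with a constant of order $s^{\lceil r/2\rceil}$. Novak
\cite[Section 2]{Novak} records a bound of this type and lists the dependence on
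the dimension for randomised algorithms as an open problem.

\subsection{Motivation and plan}

Our aim is to find how the error depends on $s$ at every confidence level. It
turns out that \eqref{eq:CG} does not have the right shape, whatever the
constant. The right shape is
\begin{equation}\label{eq:profile}
n^{-r/s}\min\big\{s,\ \sqrt t+s^{(1-2/r)_+}\,t\big\},
\end{equation}
exactly for $r\le2$ and up to logarithms of $s$ for $r\ge3$. There is a Gaussian
regime in which the dimension costs nothing, and a deterministic regime in which
it costs a factor $s$. Between them lies a regime that is invisible for fixed
$s$, in which the error is linear in $\log(1/\delta)$.

Section~\ref{sec:linear} introduces a linear unbiased estimator. It attains
\eqref{eq:profile} for all $\delta$ when $r\le2$, and for
$t\le s^{2-2\lceil r/2\rceil}$ when $r\ge3$. Section~\ref{sec:clip} modifies it
so that, for $r\ge3$, it attains \eqref{eq:profile} for all $\delta$ and remains
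unbiased. Section~\ref{sec:lower} gives lower bounds that hold for all
algorithms, and Section~\ref{sec:future} lists what remains open. The lemmas are
proved in Appendix~\ref{app}.

We count only evaluations of $f$. We need $n\ge A^s$ in
Section~\ref{sec:linear} and $n\ge(As^{1/r})^s$ in Section~\ref{sec:clip}, for a
large $A=A(r)$, whereas \cite{CG} needs only $n\ge3r^s$. The estimators are
therefore of theoretical interest.

\subsection{Connection with function approximation}

A control variate analysed in the uniform norm pays the factor
$s^{\lceil r/2\rceil}$ of \cite{Krieg}. We show that the approximation error is
that large only on very small sets. Roughly speaking, for $r\ge2$ and in units
of $n^{-r/s}$, it exceeds $p^{r/2}$ only on a set of volume $e^{-p}$. An
integrand can thus hide a height $p^{r/2}$ from a node with probability
$e^{-p}$, while a product rule caps the hidden height at $s$. The largest ratio
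of height to $p$ is reached at $p=s^{2/r}$, and is the slope $s^{1-2/r}$ in
\eqref{eq:profile}.

Several ingredients come from earlier work. Our approximation space is a Smolyak
space \cite{Smolyak} of multiwavelets \cite{Alpert}. Trading two derivatives for
one factor $s$ is the idea of the recursion in \cite{Krieg}, and we merge
approximations by intersecting intervals, as in Lepski's method \cite{Lepski}.
The lower bounds use bumps with random signs \cite{Bak,KR}, a random partition
in the spirit of \cite{KORW}, the smoothed $\ell_1$-distance of \cite{HNUW}, and
a variant of the radial bumps of \cite{Krieg}.

\subsection{Notation}

Throughout, $r\ge1$ is fixed, $q:=\lceil r/2\rceil$, and $t$ is as in
\eqref{eq:CG}. The letters $A,C,C_0,C_1,\dots$ denote positive constants that
\emph{depend only on $r$}, and $C$ may change from line to line. We write $|E|$
for the volume of a set, $\mu(g)$ for $\int g\,\dd\mu$, and
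$[x]_H:=\max\{-H,\min\{x,H\}\}$.

Given $k\ge1$, let $\Omega:=[0,k]^s$, let $\Ib$ be the uniform distribution on
$\Omega$, and put $F(y):=k^rf(y/k)$. Then $\|F\|_r=\|f\|_r$ and
$\I(f)=k^{-r}\Ib(F)$. When $k$ is an integer, $\Omega$ is a union of $k^s$ unit
cubes, the strata. We index them by $c$, and write $F_c$ for the restriction of
$F$ to stratum $c$, translated to $[0,1]^s$.

\section{A linear estimator for functions in $\Cr$}\label{sec:linear}

\subsection{Preliminaries: a sparse-grid space}

For $j\in\N_0$, let $\Pi_j$ be the orthogonal projection of $L_2([0,1])$ onto
the functions that are polynomials of degree at most $r$ on each dyadic interval
of length $2^{-j}$. Let $\Delta_0=\Pi_0$ and $\Delta_j=\Pi_j-\Pi_{j-1}$. For
$\bj\in\N_0^s$, let $\Pi_{\bj}$ and $\Delta_{\bj}$ be the tensor products, so
that $\Pi_{\bj}=\sum_{\bl\le\bj}\Delta_{\bl}$. Define
\[
\Pi:=\sum_{|\bl|\le(r+2)s}\Delta_{\bl},\qquad |\bl|=\ell_1+\dots+\ell_s,
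\]
and let $V$ be the range of $\Pi$ and $\Kc$ its kernel. The sum has at most
$2^{(r+3)s}$ terms, and on the diagonal the kernel of $\Delta_{\bl}$ is at most
that of $\Pi_{\bl}$, hence at most $(r+1)^{2s}2^{|\bl|}$. Therefore
\begin{equation}\label{eq:M}
\dim V\le\sup_x\Kc(x,x)\le M,\qquad M:=b^s,
\end{equation}
for an integer $b=b(r)\ge16$. We enlarge $b$ finitely many times below. The
constants in Lemmas~\ref{lem:approx}, \ref{lem:merge} and \ref{lem:over} do not
depend on it.

Let $\Hc\supset V$ be the set of functions obtained from an element of $V$ by at
most $2s+2$ successive operations $\psi\mapsto\max\{\psi,v\}$ or
$\psi\mapsto\min\{\psi,v\}$, each with its own $v\in V$.

\subsection{Approximation outside small sets}

We treat two settings together, $C_0$ being a sufficiently large constant:
\begin{itemize}
\item[(a)] $B=s^{q-1}$ and $u=s$;
\item[(b)] $r\ge3$, $k\ge C_0s^{1/r}$, $B=s^{1-2/r}$ and $u=s^{2/r}$.
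\end{itemize}

\begin{lemma}\label{lem:approx}
Let $k\in\N$, let $F\in\mathcal C^r(\Omega)$ with $\|F\|_r\le2$, and let $c$ be
a stratum. Then:
\begin{enumerate}
\item $\|F_c-\Pi F_c\|_{L_2}\le C$.
\item In either setting, for each $p\in[1,2u]$ there is $v\in V$ such that the
set $\{|F_c-v|>CBp\}$ has volume at most $B^{-2}e^{-2p}$, and has volume zero if
$p\ge s$.
\end{enumerate}
\end{lemma}

The function $v$ depends on $p$. The purpose of $\Hc$ is to merge these
functions into one.

\begin{lemma}\label{lem:merge}
Under the assumptions of Lemma~\ref{lem:approx}, let $g\in F_c+V$ and $H>0$. In
setting (b), assume that $H/s$ is bounded by a constant depending only on $r$.
Then there is $\psi\in\Hc$, with $\|\psi\|_\infty\le H$, such that
$Y:=[g]_H-\psi$ satisfies
\[
\I\big(Y^2e^{|Y|/(CB)}\big)\le C,\qquad |Y|\le CBu\quad\text{a.e.}
\]
\end{lemma}

\subsection{Integration over one stratum}

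Multiplying the number of nodes per stratum by $C^s$ changes $n^{-r/s}$ only by
a constant. We can therefore afford $m\ge M^{13}$ nodes, enough to integrate all
of $\Hc$ accurately.

Let $\varepsilon:=M^{-5}$. Let $X=(X_1,\dots,X_m)$ be independent uniform points
of $[0,1]^s$, with empirical measure $\mu_X$, and define
\[
\mathcal E:=\big\{|(\mu_X-\I)(\psi)|\le\varepsilon\|\psi\|_\infty
\text{ for all }\psi\in\Hc\big\},\qquad \pi(x):=\P(\mathcal E\mid X_1=x).
\]
The event $\mathcal E$ is measurable, since $\Hc$ is separable in the uniform
norm.

\begin{lemma}\label{lem:VC}
If $b$ is large enough and $m\ge M^{13}$, then $\pi(x)\ge1-1/m$ for all $x$.
\end{lemma}

From now on $X$ is drawn \emph{conditionally on $\mathcal E$}, and $X'$ is an
independent, unconditioned sample of size $m$. Set
\begin{gather*}
\widehat\mu:=\frac1m\sum_{j=1}^m\frac{\P(\mathcal E)}{\pi(X_j)}\,\delta_{X_j},
\qquad w(y):=(\widehat\mu-\I)\big(\Kc(\cdot,y)\big),\\
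\Q_m(g):=\widehat\mu(g)-\mu_{X'}(gw).
\end{gather*}
Each $X_j$ has density $\pi/\P(\mathcal E)$, so $\widehat\mu(g)$ is unbiased for
$\I(g)$. The second term of $\Q_m(g)$ estimates the error of $\widehat\mu$ on
$\Pi g$. The rule $\Q_m$ is linear and uses $2m$ evaluations.

\begin{lemma}\label{lem:local}
Let $\sigma\ge1$ and $0<\beta\le M$. Let $g$ be measurable and $\psi\in\Hc$,
both bounded by $M$, and assume that $Y:=g-\psi$ satisfies
\[
\I\big(Y^2e^{|Y|/\beta}\big)\le\sigma^2,\qquad\text{and that}\qquad
\|g-\Pi g\|_{L_2}\le\sigma .
\]
Then $\zeta:=\Q_m(g)-\I(g)$ has mean zero,
$|\zeta|\le3+2\operatorname{ess\,sup}|Y|$ almost surely, and
\[
\E\big[e^{\lambda m\zeta}\big]\le e^{Cm\sigma^2\lambda^2}
\qquad\text{for all }|\lambda|\le1/\beta.
\]
\end{lemma}

\subsection{Proposed estimator}

Let $A_0:=4b^{13}$ and $n\ge A_0^s$, and put
\begin{equation}\label{eq:km}
k:=\lfloor n^{1/s}/A_0\rfloor,\qquad m:=\lfloor n/(4k^s)\rfloor .
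\end{equation}
Then $m\ge M^{13}$, $n/8\le mk^s\le n/4$ and $k^{-r}\le Cn^{-r/s}$.

Let $T$ be tensor-product Lagrange interpolation on $[0,1]^s$, with $r$ fixed
nodes per axis. Interpolating one variable at a time gives
$\|F_c-TF_c\|_\infty\le sC^s\|F\|_r\le M\|F\|_r$ for $b$ large. With independent
copies $\Q_m^c$ of $\Q_m$, define
\begin{equation}\label{eq:lin}
\Ih(f):=\frac{1}{k^{r+s}}\sum_c\big\{\I(TF_c)+\Q_m^c(F_c-TF_c)\big\}.
\end{equation}
This is a linear combination of $(2m+r^s)k^s\le n$ values of $f$. Its nodes and
weights depend neither on $f$ nor on $\delta$.

\subsection{Error bounds}

\begin{thm}\label{thm:lin}
Let $r,s\ge1$, $n\ge A_0^s$ and $f\in\Cr$. Then:
\begin{enumerate}
\item $\E[\Ih(f)]=\I(f)$;
\item $\big(\E|\Ih(f)-\I(f)|^2\big)^{1/2}\le C\|f\|_r\,n^{-1/2-r/s}$;
\item $|\Ih(f)-\I(f)|\le Cs^{q}\|f\|_r\,n^{-r/s}$ almost surely;
\item for all $\delta\in(0,1)$, with probability at least $1-\delta$,
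\[
|\Ih(f)-\I(f)|\le C\|f\|_r\,n^{-r/s}\big(\sqrt t+s^{q-1}t\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
If $\|f\|_r=0$ then $F_c=TF_c$ and the estimator is exact. Otherwise we may
assume $\|f\|_r=1$. Let $g_c=F_c-TF_c$. Since $TF_c\in V$ and $|g_c|\le M$,
Lemmas~\ref{lem:approx} and~\ref{lem:merge} apply in setting (a) with $H=M$.
Hence Lemma~\ref{lem:local} applies to $g_c$ with $\sigma=C$ and $\beta=CB$,
which is at most $M$ for $b$ large. The errors $\zeta_c$ are independent,
centred and bounded by $Cs^q$, and
$\Ih(f)-\I(f)=k^{-r-s}\sum_c\zeta_c$. This gives parts 1 and 3.

By Chernoff's bound, for $0<\lambda\le1/\beta$ and with probability at least
$1-\delta$,
\begin{equation}\label{eq:chernoff}
\frac1{k^s}\Big|\sum_c\zeta_c\Big|\le C\lambda+\frac{\log(2/\delta)}{\lambda mk^s}
\le C\lambda+\frac{8t}{\lambda}.
\end{equation}
The choice $\lambda=\min\{\sqrt t,1/\beta\}$ gives part 4. Integrating this tail
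bound gives part 2, because $B^2\le Cn$.
\end{proof}

For $r\le2$ we have $q=1$, and parts 3 and 4 together give \eqref{eq:profile}.

\section{A truncated estimator for $r\ge3$}\label{sec:clip}

\subsection{Principle}

For $r\ge3$ the factors $s^q$ and $s^{q-1}$ in Theorem~\ref{thm:lin} come from
rare large residuals. We cut the residual at a height of order $s$, and estimate
what was cut off separately, so that no bias is introduced.

Assume that $\|f\|_r\le1$; any known bound reduces to this case by scaling. Keep
$k$ and $m$ as in \eqref{eq:km}, and let $n\ge(As^{1/r})^s$, with $A$ so large
that $k\ge C_0s^{1/r}$.

Call a probability measure on $[0,k]$ \emph{admissible} if it agrees with the
uniform distribution on polynomials of degree at most $2k-1$. The $k$-point
Gauss rule is an example. Call a measure on $\Omega$ admissible if it is a
product of $s$ admissible measures.

We evaluate $F$ on the product Gauss grid and on $r^{-1}\mathbb Z^s\cap\Omega$.
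From these values alone we choose an interpolant $F_0\in\mathcal C^r(\Omega)$
with $\|F_0\|_r\le1$, taking a polynomial of degree less than $r$ whenever
possible. Such an interpolant exists, since $F$ is one. Let $G:=F-F_0$.

\begin{lemma}\label{lem:over}
There is a constant $C_1$ such that, for $H:=C_1s$, the function $O:=G-[G]_H$
satisfies $\|O\|_\infty\le Cs^r$, and $\nu(|O|)\le s^{-r}$ for every admissible
measure $\nu$ on $\Omega$. In particular $\Ib(O^2)\le C$.
\end{lemma}

We also need a random admissible measure with few atoms and mean $\Ib$. The
admissible measures on $[0,k]$ form a compact, convex and metrisable set. Its
extreme points are supported on at most $2k$ points. Indeed, if $\nu$ charges
$2k+1$ disjoint sets, then some non-zero combination $h$ of their indicators is
$\nu$-orthogonal to the polynomials of degree at most $2k-1$, and the measures
$(1\pm\epsilon h)\nu$ are admissible for small $\epsilon$. By Choquet's theorem
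\cite[Section 3]{Phelps}, every point of such a set, and so the uniform
distribution, is the mean of a random extreme point. The product
$\widehat\nu$ of $s$ independent copies is admissible, has at most $(2k)^s$
atoms, and has mean $\Ib$.

\subsection{Proposed estimator}

Let $n_1:=\lfloor n/4\rfloor$, and let $U_1,\dots,U_{n_1}$ be independent and
uniform on $\Omega$. Let $S$ be the first $j$ such that
$\sum_{l\le j}|O(U_l)|\ge2n_1s^{-r}$, with $S=n_1$ if there is none. Define
\[
Z:=\frac1{n_1}\Big\{\sum_{j\le S}O(U_j)+(n_1-S)\,\widehat\nu(O)\Big\}.
\]
Thus $Z$ is a crude Monte Carlo average which switches to the product rule once
it has seen too many large values. With all sources of randomness independent,
our estimator is
\begin{equation}\label{eq:clip}
\It(f):=\frac1{k^r}\Big\{\Ib(F_0)+\frac1{k^s}\sum_c\Q_m^c\big([G_c]_H\big)+Z\Big\}.
\end{equation}
It uses at most $k^s+(rk+1)^s+(2k)^s+2mk^s+n_1\le n$ evaluations and does not
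depend on $\delta$. It is exact for polynomials of degree less than $r$, since
then $G=0$.

\begin{thm}\label{thm:clip}
Let $r\ge3$, $s\ge1$, $n\ge(As^{1/r})^s$ and $\|f\|_r\le1$. Then:
\begin{enumerate}
\item $\E[\It(f)]=\I(f)$;
\item $\big(\E|\It(f)-\I(f)|^2\big)^{1/2}\le Cn^{-1/2-r/s}$;
\item $|\It(f)-\I(f)|\le Cs\,n^{-r/s}$ almost surely;
\item for all $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
|\It(f)-\I(f)|\le Cn^{-r/s}\big(\sqrt t+s^{1-2/r}t\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
Consider first the sum over $c$. We have $\|G\|_r\le2$ and $[G_c]_H=G_c-O_c$. By
Lemmas~\ref{lem:approx} and~\ref{lem:merge} in setting (b), and for $b$ large,
Lemma~\ref{lem:local} applies to $[G_c]_H$ with $\beta=Cs^{1-2/r}$ and
$\sigma_c=C+\|O_c\|_{L_2}$. Lemma~\ref{lem:over} gives
$\sum_c\sigma_c^2\le Ck^s$, so \eqref{eq:chernoff} holds again. The middle term
of \eqref{eq:clip} is thus an unbiased estimator of $\Ib([G]_H)$. Its error is
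at most $Cs$ almost surely, and at most $C(\sqrt t+s^{1-2/r}t)$ with probability
$1-\delta$.

Consider now $Z$. Since $S$ is a bounded stopping time, independent of
$\widehat\nu$, Wald's identity gives
$n_1\E[Z]=\E[S]\,\Ib(O)+(n_1-\E[S])\,\Ib(O)$. So $Z$ is unbiased for $\Ib(O)$.
By Lemma~\ref{lem:over} and the definition of $S$,
\begin{equation}\label{eq:Z}
|Z-\Ib(O)|\le4s^{-r}+Cs^r/n_1\le Cs^{-r}.
\end{equation}
This proves parts 1 and 3.

By Bernstein's inequality, $\P(S<n_1)\le\exp(-ns^{-2r}/C_2)$ for some $C_2$.
Suppose that $t\le s^{-2r}/C_2$. Then, outside an event of probability at most
$\delta/2$, $Z$ is the plain average of the $O(U_j)$. A second application of
Bernstein's inequality shows that, with probability at least $1-\delta$,
\[
|Z-\Ib(O)|\le C(\sqrt t+s^rt)\le C\sqrt t .
\]
For larger $t$, the bound $C\sqrt t$ follows from \eqref{eq:Z}. A union bound
gives part 4, since replacing $\delta$ by $\delta/2$ at most doubles $t$. Part 2
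follows by integration.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Let $e_n(\delta)$ be the infimum of the $\epsilon>0$ for which some randomised
algorithm, using at most $n$ evaluations, has error at most $\epsilon$ with
probability at least $1-\delta$ for every $f$ with $\|f\|_r\le1$. The algorithm
is assumed measurable. It may be biased, non-linear, adaptive and tuned to
$\delta$.

\subsection{Principle}

We build functions with wells around the points of a Poisson process. With a
small but controlled probability, every node of the algorithm falls into a well.

In this section $k:=\Gamma n^{1/s}$, for a large absolute constant $\Gamma$, so
that $|\Omega|=\Gamma^sn$. We assume $\delta\le1/10$ and write
$L:=\log(1/\delta)\ge nt/2$. All Poisson processes live on
$\Omega^+:=[-3s,k+3s]^s$. We fix a smooth $\Psi:\R\to[0,1]$, equal to $1$ on
$(-\infty,0]$ and to $0$ on $[1,\infty)$. For $u\ge1$ let
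\[
d_u(z):=u\sum_{i=1}^s\Big(\sqrt{1+z_i^2/u}-1\Big),\qquad \Bc_u:=\{d_u\le2s\}.
\]
We have $|\partial_id_u|\le\sqrt u$, and $|D^\alpha d_u|\le Cu^{1-|\alpha|/2}$
for $1\le|\alpha|\le r$. Moreover $d_u(z)\ge d_1(z)\ge\|z\|_{\ell_1}-s$, and an
$\ell_1$-ball of radius $as$ has volume at most $(2ea)^s$. Finally, $d_u$ is
convex and vanishes at $0$, so $\{d_u\le2s+a\}\subset(1+a/(2s))\Bc_u$. Hence,
for $a\ge0$,
\begin{equation}\label{eq:vol}
|\{d_u\le2s+a\}|\le e^{a/2}|\Bc_u|,\qquad
\int_{\{d_u>2s+a\}}e^{-d_u(z)}\dd z\le2e^{-2s-a/2}|\Bc_u|.
\end{equation}

\begin{lemma}\label{lem:plant}
Let $1\le u\le2s$ and $\Bc\in\{\Bc_1,\Bc_u\}$, and let $\Xi$ be a Poisson process
of intensity $e^{-3u}/|\Bc|$. Suppose that each finite $\xi\subset\Omega^+$
determines, measurably, a function $\Phi_\xi:\Omega\to[0,1]$ and a set
$W_\xi\subset\Omega$ such that:
\begin{itemize}
\item[(i)] $\Phi_\xi=0$ on $(\xi+\Bc)\cap\Omega$;
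\item[(ii)] $W_\xi$ decreases as $\xi$ grows, and $\P(x\in W_\Xi)\ge3/4$ for all
$x\in\Omega$;
\item[(iii)] for every finite $\xi'$, $\Phi_{\xi\cup\xi'}=1$ on $W_\xi$, except
on a set of volume at most $600^s\,\#\xi'$.
\end{itemize}
Let $\chi:\Omega\to[0,1]$, $\Omega':=\{\chi=1\}$, $h>0$ and $n'\in\N$ satisfy
\[
\|\chi\Phi_\xi\|_r\le1/h\ \text{ for all }\xi,\qquad
|\Omega'|\ge\Gamma^sn'/6,\qquad 8un'<L .
\]
Consider an algorithm which, when run on $f=0$, has at most $n'$ nodes $x$ with
$\chi(kx)\ne0$, with probability at least $1/2$. Then it cannot guarantee at
level $\delta$ an error smaller than $hk^{-r}|\Omega'|/(4|\Omega|)$.
\end{lemma}

\subsection{Optimality of the proposed estimators}

\begin{thm}\label{thm:lower}
Let $r,s\ge1$, $n\ge3^s$ and $\delta\le1/10$. Then
\[
e_n(\delta)\ge C^{-1}n^{-r/s}\min\big\{s,\ \sqrt t+B't\big\},\qquad
B':=\max\Big\{1,\ \frac{s^{1-2/r}}{\log^2(es)}\Big\}.
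\]
\end{thm}

\begin{proof}
It suffices to bound $Ck^re_n(\delta)$ from below by each of
$\min\{1,\sqrt t\}$, $\min\{s,t\}$ and $\min\{s,B't\}$. Let
$\Sigma_\xi(x):=\sum_{y\in\xi}e^{-d_1(x-y)}$. For $|\alpha|\le r$ we have
\begin{equation}\label{eq:soft}
|D^\alpha e^{-d_1}|\le Ce^{-d_1},\qquad |D^\alpha\Sigma_\xi|\le C\Sigma_\xi .
\end{equation}

\emph{Step 1: the bound $\min\{1,\sqrt t\}$.} Since $e_n(\delta)$ is
non-increasing in $\delta$ and $e^{-n}\le1/10$, we may assume $L\le n$. Let $\Xi$
have intensity $1/|\Bc_1|$. For $y\in\Xi$ put
\[
\pi_y(x):=\frac{e^{-d_1(x-y)}}{e^{-2s-7}+\Sigma_\Xi(x)},\qquad
\phi_y:=1-\Psi(8\pi_y-5).
\]
The $\phi_y$ have disjoint supports, contained in the sets $y+\{d_1\le2s+7\}$,
whose volume is at most $e^{7/2}(6e)^s$. By \eqref{eq:soft},
$\|\sum_y\pm\phi_y\|_r\le C_3$ for any signs.

Fix $x\in\Omega$. By \eqref{eq:vol}, with probability at least $\exp(-e^{7/2})$
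exactly one $y$ satisfies $d_1(x-y)\le2s+7$, and it satisfies $d_1(x-y)\le2s$.
Independently, by Markov's inequality, the remaining points contribute at most
$e^{-2s}/8$ to $\Sigma_\Xi(x)$ with probability at least $1-16e^{-7/2}>1/2$. On
these two events $\pi_y(x)\ge3/4$, so $\phi_y(x)=1$. We may therefore fix a
realisation of $\Xi$ for which the numbers $a_y:=\Ib(\phi_y)$ have sum
$a\ge\exp(-e^{7/2})/2$. For $\Gamma$ large, $a_y\le a/(640n)$ for all $y$.

Let $\eta:=\sqrt{L/(40n)}$ and $F:=C_3^{-1}\sum_y\epsilon_y\phi_y$, where the
signs $\epsilon_y$ are independent with mean $\pm\eta$ under $\P_\pm$. By
Hoeffding's inequality,
\[
\P_\pm\Big(\pm\sum_y\epsilon_ya_y\le\eta a/2\Big)\le e^{-80n\eta^2}=\delta^2 .
\]
Suppose an algorithm guarantees an error smaller than $k^{-r}\eta a/(2C_3)$. The
sign of its output is then a test of $\P_+$ against $\P_-$ whose two error
probabilities sum to at most $3\delta$. Each evaluation reveals at most one sign.
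By the chain rule, the Kullback--Leibler divergence between the two laws of the
observations is at most $n\eta\log\frac{1+\eta}{1-\eta}\le4n\eta^2=L/10$. The
error probabilities of any test sum to at least half the exponential of minus
this divergence \cite[Lemma 2.6]{Tsy}. So $3\delta\ge\delta^{1/10}/2$, which is
false for $\delta\le1/10$.

\emph{Step 2: the bound $\min\{s,t\}$.} If $L<18n$ this follows from Step 1.
Otherwise let $u:=\min\{2s,L/(9n)\}\ge2$, $\Bc=\Bc_1$, and
\[
\Phi_\xi:=\Psi\Big(\frac{\log\Sigma_\xi+2s+u}{u}\Big),\qquad
W_\xi:=\{\Sigma_\xi\le e^{-2s-u}/2\},
\]
with $\Phi_\emptyset=1$. By \eqref{eq:soft}, $\|\Phi_\xi\|_r\le C/u$. Condition
(i) is clear. For (ii), \eqref{eq:vol} shows that some $y$ has
$d_1(x-y)\le2s+u$ with probability at most $e^{-5u/2}$, and that the other
points contribute more than $e^{-2s-u}/2$ with probability at most
$4e^{-5u/2}$. For (iii), we have $\int e^{-d_1}\le(2e)^s$, so
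\[
|\{\Sigma_{\xi'}>e^{-2s-u}/2\}|\le2e^{4s}(2e)^s\,\#\xi'\le600^s\,\#\xi'.
\]
Lemma~\ref{lem:plant}, with $\chi=1$, $n'=n$ and $h=u/C$, gives the bound.

\emph{Step 3: the bound $\min\{s,B't\}$.} Let
\[
N:=\lceil\log(10s)\rceil+r,\qquad u:=N^2s^{2/r}.
\]
If $t<s^{-2}$ then $B't\le\sqrt t$, and Step 1 applies. If $B'\le C$ then Step 2
applies. We may therefore assume that $t\ge s^{-2}$, $r\ge3$, $u\le2s$, and that
$s$ exceeds any given constant.

Take $\Bc=\Bc_u$. For $y\in\xi$ let
$\phi_y(x):=\Psi\big((d_u(x-y)-2s)/u\big)$, so that
$|D^\alpha\phi_y|\le Cu^{-|\alpha|/2}$. Let
\[
\Phi'_\xi:=\Psi\Big(\sum_{y\in\xi}\phi_y^N\Big),\qquad
E_\xi:=\big\{x\in\R^s:\ \#\{y\in\xi:d_u(x-y)\le2s+u\}>10s\big\}.
\]
Let $x\notin E_\xi$ and $|\alpha|\le r$. If $\sum_y\phi_y^N(x)>1$, then
$\Phi'_\xi$ vanishes near $x$. Otherwise H\"older's inequality gives, at $x$,
\[
\Big|D^\alpha\sum_y\phi_y^N\Big|
\le C\Big(\frac N{\sqrt u}\Big)^{|\alpha|}\sum_y\phi_y^{N-r}
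\le Cs^{-|\alpha|/r}(10s)^{r/N}\le Cs^{-|\alpha|/r}.
\]
Thus $|D^\alpha\Phi'_\xi|\le Cs^{-|\alpha|/r}$ outside $E_\xi$.

To remove $E_\xi$, let $\operatorname{dist}$ be the $\ell_1$-distance, let
$\omega$ be a smooth density with compact support in $(0,1)$, and put
\[
\Phi''_\xi:=\min\big\{1,\ (\operatorname{dist}(\cdot,E_\xi)/s-2)_+\big\}
*\omega^{\otimes s}.
\]
This function vanishes within distance $s$ of $E_\xi$ and equals $1$ beyond
distance $4s$. Placing one derivative on the first factor and the others on the
kernel gives $|D^\alpha\Phi''_\xi|\le C/s$ for $1\le|\alpha|\le r$. Therefore
$\Phi_\xi:=\Phi'_\xi\Phi''_\xi$ satisfies
$|D^\alpha\Phi_\xi|\le Cs^{-|\alpha|/r}$ everywhere, and (i) holds.

Let $W_\xi$ be the set of $x\in\Omega$ such that
$\operatorname{dist}(x,E_\xi)>4s$ and $d_u(x-y)>2s+u$ for all $y\in\xi$. Then
$\Phi_\xi=1$ on $W_\xi$. The value $\Phi_\xi(x)$ depends only on the points of
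$\xi$ within distance $9s$ of $x$, which gives (iii). For (ii), the second
condition in the definition of $W_\Xi$ fails with probability at most
$e^{-5u/2}$. Cover the ball of radius $4s$ around $x$ by $(9s)^s$ balls of radius
$1$. If the first condition fails, then for one of their centres $x'$ more than
$10s$ points satisfy $d_u(x'-y)\le2s+2u$. This count is Poisson with mean at most
$1$, by \eqref{eq:vol}. Hence
\[
\P(x\notin W_\Xi)\le e^{-5u/2}+(9s)^s/(10s)!\le1/4 .
\]

It remains to choose $\chi$. Let $\ell\ge0$ be the smallest integer such that
$\eta:=2^{-\ell}\le L/(25un)$. Then
\[
\eta\ge\min\{1,t/(100u)\}\ge s^{-3}/200 .
\]
For $s$ large, $\ell\le C\log s\le s$ and $\eta n\ge1$. So
$n':=\lceil2\eta n\rceil$ satisfies $n'\le3\eta n$ and $8un'<L$. If $\ell=0$,
take $\chi=1$. Otherwise take disjoint sets of coordinates $J_1,\dots,J_\ell$,
each of size $s'=\lfloor s/\ell\rfloor$, and define, for
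$\epsilon\in\{-1,1\}^\ell$,
\[
z_j(x):=\frac1{\sqrt{s'}}\sum_{i\in J_j}\Big(\frac{x_i}k-\frac12\Big),\qquad
\chi_\epsilon:=\prod_{j=1}^\ell\big\{1-\Psi(20\ell\epsilon_jz_j)\big\}.
\]
Under $\Ib$ the $z_j$ are independent, symmetric and log-concave, with variance
$1/12$. A log-concave density is at most the reciprocal of its standard
deviation \cite[Lemma 5.5]{LV}. Hence
\[
|\{\chi_\epsilon=1\}|\ge\Big(\frac12-\frac1{4\ell}\Big)^\ell|\Omega|
\ge\frac{\eta|\Omega|}2\ge\frac{\Gamma^sn'}6 .
\]
Also $|D^\alpha\chi_\epsilon|\le C(\ell/\sqrt{s'})^{|\alpha|}\le Cs^{-|\alpha|/r}$,
because $r\ge3$. The $2^\ell$ sets $\{\chi_\epsilon\ne0\}$ are disjoint. So, for
a given algorithm run on $f=0$, one of them receives at most $\eta n$ rescaled
nodes on average, and at most $n'$ with probability at least $1/2$. Take that
$\chi_\epsilon$ as $\chi$. Lemma~\ref{lem:plant}, with $h=s/C$, gives
$Ck^re_n(\delta)\ge s\eta\ge\min\{s,st/(100u)\}$. Since $s/u=s^{1-2/r}/N^2$,
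this and Step 2 give the bound.
\end{proof}

Theorems~\ref{thm:lin}--\ref{thm:lower} match at every level $\delta\le1/10$ when
$r\le2$. When $r\ge3$ they match for $t\le s^{-2+4/r}$ and for
$t\ge s^{2/r}\log^2(es)$, and differ by at most a factor $C\log^2(es)$ in
between. They also identify the best constant in \eqref{eq:CG}.

\begin{cor}
Let $\gamma:=\max\{1/2,1-1/r\}$. The estimator of Theorem~\ref{thm:lin} for
$r\le2$, and that of Theorem~\ref{thm:clip} for $r\ge3$, have error at most
$Cs^\gamma n^{-r/s}\sqrt t$ with probability at least $1-\delta$, for all
$\delta\in(0,1)$ and all $f$ with $\|f\|_r\le1$. Conversely, if $n\ge3^s$ and
some algorithm satisfies this bound with $Cs^\gamma$ replaced by $\kappa$, then
$\kappa\ge s^\gamma/C$ for $r\le2$, and $\kappa\ge s^\gamma/(C\log(es))$ for
$r\ge3$.
\end{cor}

\begin{proof}
For the first claim use $\min\{s,\sqrt t+Bt\}\le(1+\sqrt{sB})\sqrt t$ with
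$B=s^{(1-2/r)_+}$. For the second apply Theorem~\ref{thm:lower} with $t=s/B'$.
\end{proof}

\begin{remark}
If $n\ge s^{s/r}$, the integrands used in the proof of Theorem~\ref{thm:lower}
have all their derivatives of order $0,\dots,r$ bounded by $C$. In that range
our results therefore also hold for the class studied in \cite{HNUW,Novak}.
\end{remark}

\section{Future work}\label{sec:future}

For $r\ge3$ we have not closed the logarithmic gap in the intermediate regime.
It comes from the overlap between wells in Step 3, and we do not know which
bound is closer to the truth. We also do not know whether the guarantees of
Theorem~\ref{thm:clip} can be obtained by a linear estimator, or without a known
bound on $\|f\|_r$, or for all $n\ge A^s$. Finally, it would be useful to find a
version of $\Q_m$ that is practical for moderate $s$.

\begin{thebibliography}{99}

\bibitem{Alpert} B.~K. Alpert, A class of bases in $L^2$ for the sparse
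representation of integral operators, SIAM J. Math. Anal. 24 (1993), 246--262.

\bibitem{Bak} N.~S. Bakhvalov, On the approximate calculation of multiple
integrals, J. Complexity 31 (2015), 502--516 (Russian original, 1959).

\bibitem{CG} N. Chopin and M. Gerber, Higher-order Monte Carlo through cubic
stratification, arXiv:2210.01554.

\bibitem{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi, A Probabilistic Theory of
Pattern Recognition, Springer, 1996.

\bibitem{Haber} S. Haber, A modified Monte-Carlo quadrature, I and II, Math.
Comp. 20 (1966), 361--368, and 21 (1967), 388--397.

\bibitem{HNUW} A. Hinrichs, E. Novak, M. Ullrich and H. Wo\'zniakowski, Product
rules are optimal for numerical integration in classical smoothness spaces,
J. Complexity 38 (2017), 39--49.

\bibitem{KORW} G. Kindler, R. O'Donnell, A. Rao and A. Wigderson, Spherical
cubes and rounding in high dimensions, Proc. 49th IEEE FOCS, 2008.

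\bibitem{Krieg} D. Krieg, Uniform recovery of high-dimensional $C^r$-functions,
arXiv:1805.06220.

\bibitem{Kunsch} R.~J. Kunsch, Linear Monte Carlo quadrature with optimal
confidence intervals, arXiv:2309.09059.

\bibitem{KR} R.~J. Kunsch and D. Rudolf, Optimal confidence for Monte Carlo
integration of smooth functions, arXiv:1809.09890.

\bibitem{LP} G. Last and M. Penrose, Lectures on the Poisson Process, Cambridge
University Press, 2017.

\bibitem{Lepski} O.~V. Lepski, On a problem of adaptive estimation in Gaussian
white noise, Theory Probab. Appl. 35 (1990), 454--466.

\bibitem{LV} L. Lov\'asz and S. Vempala, The geometry of logconcave functions
and sampling algorithms, Random Structures Algorithms 30 (2007), 307--358.

\bibitem{Novak} E. Novak, Optimal algorithms for numerical integration: recent
results and open problems, arXiv:2307.06787.

\bibitem{Phelps} R.~R. Phelps, Lectures on Choquet's Theorem, 2nd ed., Springer,
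2001.

\bibitem{Smolyak} S.~A. Smolyak, Quadrature and interpolation formulas for
tensor products of certain classes of functions, Soviet Math. Dokl. 4 (1963),
240--243.

\bibitem{Tsy} A.~B. Tsybakov, Introduction to Nonparametric Estimation,
Springer, 2009.

\end{thebibliography}

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:approx}}

We translate $\Omega$ so that the stratum is $[0,1]^s$. Norms are taken over the
stratum.

\emph{Part 1.} In dimension one, Taylor's formula on each dyadic interval gives
\[
\|\Delta_\ell\phi\|_{L_2}\le\|\phi-\Pi_{\ell-1}\phi\|_{L_2}
\le2^{1-\ell}\|\phi^{(a)}\|_{L_2},\qquad \ell\ge1,\quad 1\le a\le r.
\]
Let $|\alpha|=r$. We apply this bound in the variables with $\alpha_i>0$, and
Parseval's identity in the others, to get
\[
\sum_{\bl}\bl^\alpha\|\Delta_{\bl}F\|_{L_2}^2
\le\Big(\sum_{\ell\ge1}\ell^r4^{1-\ell}\Big)^r\|D^\alpha F\|_{L_2}^2\le C.
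\]
By the multinomial formula,
$\sum_{\bl}|\bl|^r\|\Delta_{\bl}F\|_{L_2}^2\le Cs^r$. Since $F-\Pi F$ involves
only indices with $|\bl|>s$, part 1 follows.

\emph{Part 2.} By Chebyshev's inequality it suffices to find $v\in V$ such that
\begin{equation}\label{eq:split}
F-v=F'+F'',\qquad\|F'\|_\infty\le CBp,\qquad\|F''\|_{L_2}\le Cpe^{-p},
\end{equation}
with $F''=0$ a.e. if $p\ge s$. Put
\[
p':=\begin{cases}\min\{s,p\},&r\le2,\\ \min\{s,p+2r\log s\},&r\ge3,\end{cases}
\qquad\tau:=p'/s .
\]
Let $R_j$ be piecewise linear interpolation at the multiples of $2^{-j}$, and let
\[
K:=\sum_{j\ge0}\tau(1-\tau)^jR_j .
\]
These operators are contractions in the uniform norm, and for $a\in\{1,2\}$,
\begin{equation}\label{eq:K}
\|\phi-R_j\phi\|_\infty\le2^{-j}\|\phi^{(a)}\|_\infty,\qquad
\|\phi-K\phi\|_\infty\le2\tau\|\phi^{(a)}\|_\infty .
\end{equation}
For $J\subset\{1,\dots,s\}$, let $K_J$ and $(\Id-K)_J$ denote $K$ and $\Id-K$
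applied in every variable of $J$. Let $R_{\bj}$ be the tensor product of the
$R_{j_i}$.

The main point is that these operators damp the part of a function lying outside
$V$. Let $\#J<q$. Let $\bj$ be random, with $j_i=s$ for $i\in J$, the other
coordinates being independent with $\P(j_i=j)=\tau(1-\tau)^j$. If
$|\bl|>(r+2)s$, then $\P(\bj\ge\bl)\le(1-\tau)^{2s}$. For $h\perp V$ it follows
that
\[
\E\|\Pi_{\bj}h\|_{L_2}^2=\sum_{\bl}\P(\bj\ge\bl)\|\Delta_{\bl}h\|_{L_2}^2
\le(1-\tau)^{2s}\|h\|_{L_2}^2 .
\]
For continuous $\phi$, the function $R_{\bj}\phi$ lies in the range of
$\Pi_{\bj}$, and $\Pi_{\bj}h\perp V$. Hence
$\langle h,R_{\bj}\phi\rangle=\langle\Pi_{\bj}h,(\Id-\Pi)R_{\bj}\phi\rangle$. By
the Cauchy--Schwarz inequality and duality,
\begin{equation}\label{eq:damp}
\big\|(\Id-\Pi)\,\E[R_{\bj}\phi]\big\|_{L_2}
\le(1-\tau)^s\big(\E\|(\Id-\Pi)R_{\bj}\phi\|_{L_2}^2\big)^{1/2}.
\end{equation}
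Note that $(1-\tau)^s\le e^{-p'}$, and that this factor vanishes if $p'=s$.

\emph{The case $r\le2$.} Take $J=\emptyset$, and put
\[
v=\Pi\,\E[R_{\bj}F],\qquad F'=F-\E[R_{\bj}F],\qquad F''=(\Id-\Pi)\,\E[R_{\bj}F].
\]
By \eqref{eq:K}, $\|F-R_{\bj}F\|_\infty\le2\sum_i2^{-j_i}$. The sum has mean at
most $2p'$ and variance at most $2p'$. So $\|F'\|_\infty\le Cp$ and, by part 1,
$\E\|(\Id-\Pi)R_{\bj}F\|_{L_2}^2\le Cp^2$. Now \eqref{eq:damp} gives
\eqref{eq:split}.

\emph{The case $r\ge3$.} The Taylor polynomial of $F$ of degree $r-1$ at $0$
belongs to $V$. After subtracting it, we may assume that $F$ and its first
derivatives are bounded by $Cs^r$ on $\Omega\cap\{\|x\|_{\ell_1}\le2s\}$.

Expand the tensor product of the $s$ operators $K+(\Id-K)$. Group the terms that
contain at least $q-1$ factors $\Id-K$ according to the positions of the first
$q-1$ of them. With $J^-:=\{i\notin J:i<\max J\}$, this gives
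\[
F=\sum_{\#J<q-1}(\Id-K)_JK_{J^c}F+\sum_{\#J=q-1}(\Id-K)_JK_{J^-}F .
\]
Let $F^*$ be the function obtained by replacing each $K_{J^-}F$ in the second
sum by $K_{J^c}F_J$, for functions $F_J$ chosen below. Let $\alpha$ equal $2$ on
$J$ and $0$ elsewhere. Suppose that $\|D^\alpha(F-F_J)\|_\infty\le a_1$, and that
$\|\partial_l^aD^\alpha F_J\|_\infty\le a_2$ for some $a\in\{1,2\}$ and all
$l\notin J$. Applying \eqref{eq:K} one variable at a time, we get
\[
\|F-F^*\|_\infty\le\binom s{q-1}(2\tau)^{q-1}(a_1+2\tau sa_2)
\le C(p')^{q-1}(a_1+p'a_2).
\]

In setting (a), and in setting (b) with $r$ even, take $F_J=F$. Since
$|\alpha|\in\{r-1,r-2\}$, we may take $a_1=0$ and $a_2=2$. The bound is then
$C(p')^q$.

In setting (b) with $r$ odd, let $\rho:=\sqrt{p'}\le\min\{\sqrt s,Cs^{1/r}\}$ and
pick $i\in J$. If $C_0$ is large, $\Omega$ extends by at least $\rho$ beyond the
stratum in one of the directions $\pm e_i$. With that sign, and with a smooth
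density $\omega$ of compact support in $(0,1)$, take
\[
F_J(x):=\int_0^1F(x\pm\rho ze_i)\,\omega(z)\,\dd z .
\]
Here $|\alpha|=r-1$, so we may take $a_1=2\rho$. Moving one derivative in $x_i$
onto $\omega$ shows that we may take $a=2$ and $a_2=C/\rho$. The bound is then
$C(p')^{q-1/2}$.

We have thus obtained $\|F-F^*\|_\infty\le C(p')^q$ in setting (a), and
$\|F-F^*\|_\infty\le C(p')^{r/2}$ in setting (b). Both are at most $CBp$, because
$p'\le p+2r\log s$, $1\le p\le2u$, and $B$ is a positive power of $s$.

Finally, expanding $(\Id-K)_J$ shows that $F^*$ is a signed sum of at most
$Cs^r$ terms $K_{J^c}\phi$ with $\#J<q$. In each term, $\phi$ and its first
derivatives are bounded by $Cs^r$. By \eqref{eq:K}, each term is uniformly within
$Cs^r2^{-s}$ of the corresponding $\E[R_{\bj}\phi]$. Let $F^{**}$ be the signed
sum of the latter, so that $\|F^*-F^{**}\|_\infty\le Cs^{2r}2^{-s}\le C$. By
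\eqref{eq:damp},
\[
\|(\Id-\Pi)F^{**}\|_{L_2}\le Cs^{2r}(1-\tau)^s\le Ce^{-p},
\]
and the left-hand side vanishes if $p\ge s$. So \eqref{eq:split} holds with
$v=\Pi F^{**}$ and $F'=F-F^{**}$. \qed

\subsection{Proof of Lemma~\ref{lem:merge}}

Let $N:=\lceil\log_2u\rceil$, so that $u\le2^N<2u$ and $N+1\le s$. By
Lemma~\ref{lem:approx} there are $v_0,\dots,v_N\in V$ such that, with
$a_i:=C_4B2^i$, the sets $E_i:=\{|g-v_i|>a_i\}$ satisfy
$|E_i|\le B^{-2}\exp(-2^{i+1})$. In setting (a), $E_N$ is null. In setting (b) we
have $Bu=s$, and we enlarge $C_4$ so that $H\le a_N$. Define
\[
\psi_{-1}:=\Pi g,\qquad
\psi_i:=\max\big\{v_i-a_i,\ \min\{\psi_{i-1},v_i+a_i\}\big\},\qquad
\psi:=[\psi_N]_H .
\]
Then $\psi\in\Hc$ and $|Y|\le\min\{2H,|g-\psi_N|\}$.

For $x\notin E_i$, $\psi_i(x)$ is the projection of $\psi_{i-1}(x)$ on an
interval of length $2a_i$ that contains $g(x)$. Hence
$|g-\psi_i|\le\min\{2a_i,|g-\psi_{i-1}|\}$ outside $E_i$. Let $\beta:=4C_4B$. It
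follows that $|Y|\le2a_{i+1}=\beta2^i$ a.e. on $E_i\setminus\bigcup_{j>i}E_j$,
and that $|Y|\le\min\{\beta,|g-\Pi g|\}$ outside all the $E_i$. So
$|Y|\le2\beta u$ a.e., and by part 1 of Lemma~\ref{lem:approx},
\[
\I\big(Y^2e^{|Y|/\beta}\big)\le e\,\|g-\Pi g\|_{L_2}^2
+\frac{\beta^2}{B^2}\sum_{i\ge0}4^i\exp(-2^i)\le C .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:VC}}

Let $\mathcal A$ be the class of sets $\{\psi>y\}$, with $\psi\in\Hc$ and
$y\in\R$. Each is obtained from $2s+3$ sets $\{v>0\}$, $v\in V$, by successive
unions and intersections. The sets $\{v>0\}$ have Vapnik--Chervonenkis dimension
at most $\dim V\le M$ \cite[Theorem 13.9]{DGL}. By Sauer's lemma, $\mathcal A$
therefore cuts at most $\Lambda:=\{2(m+1)^M\}^{2s+3}$ subsets out of any $m$
points.

By the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL}, the empirical
measure of $X_2,\dots,X_m$ is within $\varepsilon/4$ of $\I$ uniformly on
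$\mathcal A$, except with probability at most
$8\Lambda\exp\{-(m-1)\varepsilon^2/512\}$. We have
$\log(8m\Lambda)\le CM^2\log m$ and $\varepsilon^2=M^{-10}$. So this probability
is at most $1/m$ for all $m\ge M^{13}$, if $b$ is large.

Otherwise, whatever the value of $X_1$, the measure $\mu_X$ is within
$\varepsilon/4+1/m\le\varepsilon/2$ of $\I$ on $\mathcal A$. Integrating over
$|y|\le\|\psi\|_\infty$ shows that $\mathcal E$ holds. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

By Lemma~\ref{lem:VC}, $|(\widehat\mu-\mu_X)(\phi)|\le2\|\phi\|_\infty/m$ for
bounded $\phi$. Hence $|(\widehat\mu-\I)(\phi)|\le2\varepsilon\|\phi\|_\infty$
for $\phi\in\Hc$. By \eqref{eq:M}, $|gw|\le2\varepsilon M^2\le1$ and
$\|\Pi g\|_\infty\le M^2$. Let $h:=g-\Pi g$. Since
$\I(gw)=(\widehat\mu-\I)(\Pi g)$,
\[
\zeta=(\widehat\mu-\I)(h)-(\mu_{X'}-\I)(gw).
\]
Both terms are centred. Let $\theta:=1/(2M^2)$. Writing $h=Y+\psi-\Pi g$, we get
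\begin{equation}\label{eq:hY}
|(\widehat\mu-\I)(h)-(\mu_X-\I)(Y)|
\le4M/m+2\varepsilon M+2\varepsilon M^2\le\theta .
\end{equation}
This gives the almost sure bound.

We have $\P(\mathcal E)\ge1/2$ and $e^x\le1+x+x^2e^{|x|}/2$. So, for bounded
$\phi$,
\begin{equation}\label{eq:mgf}
\E\big[e^{\lambda m(\mu_X-\I)(\phi)}\big]
\le2\exp\Big\{\frac{m\lambda^2}2\,\I\big(\phi^2e^{|\lambda\phi|}\big)\Big\}.
\end{equation}
If $|\lambda|\le\theta$, we use \eqref{eq:mgf} with $\phi=h$, noting that
$|\lambda h|\le1$ and $m|\lambda(\widehat\mu-\mu_X)(h)|\le2$. If
$\theta\le|\lambda|\le1/\beta$, we use it with $\phi=Y$, together with
\eqref{eq:hY} and $m|\lambda|\theta\le m\lambda^2$. Conditionally on $X$, the
second term of $\zeta$ contributes a factor of at most $e^{m\lambda^2/2}$, by
Hoeffding's lemma. In both cases
\[
\E\big[e^{\lambda m\zeta}\big]\le\exp(3+2m\sigma^2\lambda^2).
\]

Let $\lambda_0:=1/(\sigma\sqrt m)\le1/\beta$. For $|\lambda|\ge\lambda_0$ the
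last bound is at most $\exp(5m\sigma^2\lambda^2)$. For $|\lambda|\le\lambda_0$ we
expand the exponential and use $\E[\zeta]=0$:
\[
\E\big[e^{\lambda m\zeta}\big]
\le1+(\lambda/\lambda_0)^2\,\E\big[e^{\lambda_0m|\zeta|}\big]
\le1+2e^5m\sigma^2\lambda^2 .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:over}}

Fix a stratum, one of its vertices $x_0$, and $\alpha$ with $|\alpha|<r$.
Restrict $G$ to the face through $x_0$ spanned by the variables with
$\alpha_i>0$. This face has dimension less than $r$, and $G$ vanishes there on a
product grid with $r+1$ nodes per axis. The Taylor polynomial of degree $r-1$ of
the restriction is thus bounded by $C$ on that grid, so its coefficients are
bounded by $C$. Hence $|D^\alpha G(x_0)|\le C$, and Taylor's formula on the
stratum gives $|O|\le|G|\le Cs^r$.

Next, let $p:=2\lceil\log(es)\rceil$. For $C_0$ large, $k\ge rp$. Let $\mu$ and
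$\nu$ be admissible measures on $\Omega$ that differ only in the $i$th factor.
For fixed values of the other variables, let $a$ and $a'$ be the best uniform
approximations of $G$ by polynomials in $x_i$ of degree at most
$\lfloor k/p\rfloor$ and $k$, respectively. They are continuous on $\Omega$. By
Jackson's theorem on $[0,k]$,
\[
|G-a|\le Cp^r,\qquad|G-a'|\le C .
\]
Both $a^p$ and $a^{p-1}(a'-a)$ have degree at most $2k-1$ in $x_i$, so each has
the same integral under $\mu$ and $\nu$. In particular
$\rho:=\|a\|_{L_p(\mu)}=\|a\|_{L_p(\nu)}$.

The function $\varphi_\mu(z):=\|a+z(G-a)\|_{L_p(\mu)}^2$ is convex.
Differentiating twice and using H\"older's inequality gives
$\varphi_\mu''\le2(p-1)\|G-a\|_\infty^2$. Define $\varphi_\nu$ likewise. If
$\rho=0$ then $\varphi_\mu'(0)=\varphi_\nu'(0)=0$, and otherwise
\[
\varphi_\mu'(0)-\varphi_\nu'(0)
=2\rho^{2-p}\,(\mu-\nu)\big(a^{p-1}(G-a')\big)\le C\rho .
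\]
Since $\varphi_\nu(1)\ge\rho^2+\varphi_\nu'(0)$ and
$\rho\le\|G\|_{L_p(\nu)}+Cp^r$, we obtain
\[
\|G\|_{L_p(\mu)}^2\le\|G\|_{L_p(\nu)}^2+C\|G\|_{L_p(\nu)}+Cp^{2r+1}.
\]

Now pass from the product Gauss rule, on whose nodes $G$ vanishes, to an
arbitrary admissible $\nu$, changing one factor at a time. The largest of the
$s+1$ norms, $\Lambda$ say, satisfies $\Lambda^2\le Cs\Lambda+Csp^{2r+1}$. Hence
$\|G\|_{L_p(\nu)}\le C_5s$. With $H=e^yC_5s$, and using $p-1\ge\log(es)$,
\[
\nu(|O|)\le H^{1-p}\,\nu(G^p)\le C_5s\,e^{-y(p-1)}\le s^{-r},
\]
provided $y=y(r)$ is large enough. \qed

\subsection{Proof of Lemma~\ref{lem:plant}}

Fix at most $n'$ points $x_j\in\Omega$. The set $\Bc$ is symmetric, and
$x_j+\Bc\subset\Omega^+$. Let $\Xi'$ be the part of $\Xi$ in
$\bigcup_j(x_j+\Bc)$, and let $\Xi''$ be the rest. These two processes are
independent.

Increasing events of a Poisson process are positively correlated
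\cite[Theorem 20.4]{LP}. So $\Xi'$ meets every $x_j+\Bc$ with probability at
least $\{1-\exp(-e^{-3u})\}^{n'}\ge e^{-4un'}$. Since $\#\Xi'$ is Poisson with
mean at most $n'$,
\[
\P(\#\Xi'>7un')\le e^{(e-1)n'-7un'}\le e^{-5un'}.
\]
Hence, with probability at least $e^{-5un'}$, $\Xi'$ meets every $x_j+\Bc$ and
has at most $14sn'$ points. Independently, by (ii) and Markov's inequality,
$|W_{\Xi''}\cap\Omega'|\ge|\Omega'|/2$ with probability at least $1/2$. By (i)
and (iii), it follows that with probability at least $e^{-6un'}$ the function
$\Phi_\Xi$ vanishes at all the $x_j$ and, for $\Gamma$ large,
\begin{equation}\label{eq:mass}
\int_\Omega\chi\Phi_\Xi\ge|\Omega'|/2-14s\,600^sn'\ge|\Omega'|/4 .
\end{equation}

Apply this to the rescaled nodes in $\{\chi\ne0\}$ of the run on $f=0$. By
Fubini's theorem there is a configuration $\xi$ satisfying \eqref{eq:mass} such
that
\[
f_\xi(x):=hk^{-r}(\chi\Phi_\xi)(kx)
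\]
vanishes at all the nodes of that run with probability at least $e^{-6un'}/2$.
Note that $\|f_\xi\|_r\le1$. On this event the algorithm returns the same value
for $f_\xi$ and $-f_\xi$. For one of these two functions, its error is therefore
at least $\I(f_\xi)\ge hk^{-r}|\Omega'|/(4|\Omega|)$ with probability at least
$e^{-6un'}/4\ge e^{-8un'}>\delta$. \qed

\end{document}
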